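\documentclass{article}
\usepackage{times,natbib,amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of Consistency for Causal Inference\\ under the Additive Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Kpotufe, Sgouritsa, Janzing and Sch\"olkopf for entropy-based causal inference with sample splitting. Their continuity estimates for residual densities and entropies are replaced by two one-sided bounds of a few lines each, and consistency of the anticausal regression turns out to be unnecessary. Like the original proof, ours needs the entropy estimator to remain consistent while the residual distribution changes with the sample. We make this requirement explicit, verify it for kernel estimators, and show that the theorem is false without it.
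\end{abstract}

\section{Introduction}

Given a sample of two dependent variables $X$ and $Y$, one would like to tell which is the cause. Conditional independences give no answer when there are only two variables. The \emph{Causal Additive Noise Model} (CAM) declares $X$ the cause when $Y$ equals a function of $X$ plus independent noise, and no such representation exists in the other direction.

The first studies of this model asked when it singles out a direction \citep{shimizu,hoyer,zhang}. Later ones asked whether the direction can be found from data. \citet{ksjs}, henceforth KSJS, treated procedures that compare sums of entropies. Their main result, Theorem~1, states that these procedures are consistent when regression and entropy estimation use separate halves of the sample. We know of no proof of it besides theirs.

Consistency results exist for other scores. \citet{mooij} treat a kernel independence measure. \citet{nb} treat penalized likelihood, and keep the wrong models at a positive distance from the truth by assuming that the model classes are closed. For Gaussian scores on trees, \citet{jakobsen} observe that the regressions need to be consistent only along causal edges.

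This paper proves the KSJS theorem by a shorter route. The main new step shows that the entropy score of the wrong direction exceeds that of the true model by a fixed margin, \emph{whatever function is fitted in the wrong direction}.

\subsection{Inference Methods Under the Additive Noise Model}

The procedures in question regress each variable on the other. Each direction is scored by the estimated entropy of its input plus the estimated entropy of its residual, and the lower score wins. Section~\ref{sec:algorithm} gives the details.

\subsection{Towards a Short Proof: Main Difficulties}

The first difficulty is that regression converges only in $L_2$, and entropy is not $L_2$-continuous in general. KSJS handle this in two stages, in both directions. Their Lemma~3 bounds the uniform distance between residual densities by a power of the regression error. Their Lemma~4 turns that distance into a bound on a difference of entropies. Each stage splits the line into three regions and tunes a cutoff. General continuity theorems for entropy, such as that of \citet{gga}, could be cited for the second stage, but this only relocates the work. Our proof has neither stage.

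The second difficulty concerns the statement. KSJS formulate consistency of the entropy estimator for a random variable $Z$, and then apply it to a residual whose law changes with the sample size. If their assumption is read for fixed $Z$ only, this step is invalid and \emph{the theorem is false} (Proposition~\ref{prop:counter}). We therefore cannot prove it under that reading.

We prove it whenever the step in question is valid. In particular it holds for equal halves if the assumption is read uniformly, as it can be for kernel plug-in estimators. It also holds under the fixed-$Z$ reading if the second part of the sample is large enough. No other hypothesis is strengthened, and one is dropped.

\section{Preliminaries}
\subsection{Setup and Notation}

Functions are Borel and logarithms are natural. We write $p_Z$ for the density of $Z$, and $H(Z)$ or $H(p_Z)$ for its differential entropy. Mutual information is denoted $I$, and $\norm{u}_{2,P_X}=(\E\,u(X)^2)^{1/2}$.

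We use only the following textbook facts from information theory \citep{cover}.
\begin{itemize}
\item A density with finite second moment has $H<\infty$. A bounded density has $H>-\infty$.
\item $H(A,B)=H(B)+H(A\mid B)$ and $H(A)=H(A\mid B)+I(A;B)$. In particular, entropy is subadditive. Shifting $A$ by a function of $B$ leaves $H(A\mid B)$ unchanged.
\item $I(A;B)\ge0$, with equality exactly when $A$ and $B$ are independent. For every function $\phi$, $I(\phi(A);B)\le I(A;B)$ (data processing).
\end{itemize}

\begin{definition}
The {\bf residuals} of a function $u$ are $\eta_{Y,u}=Y-u(X)$ and $\eta_{X,u}=X-u(Y)$.
\end{definition}

\begin{definition}[CAM]\label{def:cam}
The notation $X\xrightarrow{f,\eta}Y$ means that
\begin{itemize}
\item[\rm(i)] $Y=f(X)+\eta$, with $\eta$ centered and independent of $X$;
\item[\rm(ii)] there is no function $v$ for which $\eta_{X,v}$ is independent of $Y$.
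\end{itemize}
\end{definition}

In (ii), Definition~2 of KSJS has $X$ in place of $Y$; their introduction shows this to be a misprint. Throughout, $g(y)=\E[X\mid Y=y]$.

\section{Causal Inference Procedures}
\subsection{Main Intuition}

Imagine drawing several values of $X$ for the same value of $Y$. Subtracting a fit $v(Y)$ moves them all by the same amount, so their differences do not change. Whatever these differences reveal about $Y$ is dependence that no fit can remove.

\begin{lemma}[No anticausal fit closes the gap]\label{lem:gap}
Suppose $X\xrightarrow{f,\eta}Y$, $\E X^2<\infty$, and $H(X)$, $H(Y)$, $H(X,Y)$ are finite. There is $\gamma>0$ such that, for every bounded function $v$,
\[
H(Y)+H(\eta_{X,v})\ \ge\ H(X)+H(\eta)+\gamma .
\]
\end{lemma}

\begin{proof}
Given $Y$, draw $\xi_1,\xi_2,\dots$ independently from the conditional law of $X$, and put
\[
W_k=\xi_1-\frac{\xi_1+\dots+\xi_k}{k}.
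\]
The average has mean squared distance at most $\E X^2/k$ from $g(Y)$, so $W_k\to\xi_1-g(Y)$ in $L_2$. This limit is not independent of $Y$, by Definition~\ref{def:cam}(ii). Independence from $Y$ is preserved by $L_2$ limits, so we can fix $k$ with $\gamma:=I(W_k;Y)/k>0$.

Now take any $v$, and let $R=(R_1,\dots,R_k)$ with $R_i=\xi_i-v(Y)$. Each $R_i$ is distributed as $\eta_{X,v}$, and $W_k=R_1-\frac1k\sum_iR_i$ is a function of $R$. Subadditivity, conditional independence and data processing give
\[
kH(\eta_{X,v})\ \ge\ H(R)\ =\ H(R\mid Y)+I(R;Y)\ \ge\ kH(X\mid Y)+k\gamma .
\]
Divide by $k$ and use $H(Y)+H(X\mid Y)=H(X,Y)=H(X)+H(\eta)$.
\end{proof}

The last line is the chain-rule computation behind Lemma~1 of KSJS. Cancelling a common shift by differencing repeated measurements is a classical device \citep[see, e.g.,][]{kotlarski}. We have not seen it used to bound an entropy score.

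\subsection{Meta-Algorithm}\label{sec:algorithm}

An entropy estimator is a sequence of functions $H_m:\mathbb{R}^m\to\mathbb{R}$. We write $\hat H(Z)$ for its value on the available sample of $Z$.

\begin{definition}[Decoupled-estimation]
Split an i.i.d.\ sample from $P_{X,Y}$ into parts of sizes $n$ and $m=m(n)\to\infty$. On the first part, fit $Y$ by $f_n(X)$ and $X$ by $g_n(Y)$. On the second, compute $\hat H(\eta_{Y,f_n})$ and $\hat H(\eta_{X,g_n})$. Compute $\hat H(X)$ and $\hat H(Y)$ on either part or on both. Put
\[
D=\hat H(Y)+\hat H(\eta_{X,g_n})-\hat H(X)-\hat H(\eta_{Y,f_n}).
\]
For a threshold $\tau_n\to0$, output $X\to Y$ if $D\ge\tau_n$, output $Y\to X$ if $D\le-\tau_n$, and otherwise abstain.
\end{definition}

KSJS take $m=n$, and assume the following.

\begin{assumption}[Consistency]\label{ass:cons}\leavevmode
\begin{itemize}
\item[\rm(a)] $\norm{f_n-f}_{2,P_X}\xrightarrow{P}0$.
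\item[\rm(b)] $\norm{g_n-g}_{2,P_Y}\xrightarrow{P}0$.
\item[\rm(c)] $\hat H(Z)-H(Z)\xrightarrow{P}0$ if $Z$ has finite variance and a continuous density that is $O(|t|^{-\alpha})$ at infinity for some $\alpha>1$.
\end{itemize}
\end{assumption}

We call $H_m$ \emph{pointwise consistent} if (c) holds for each fixed $Z$. To let $Z$ vary with the sample size, we impose the same three conditions with common bounds.

\begin{definition}\label{def:uniform}
A family $\F$ of densities is {\bf regular} if its members have a common bound on their second moments, a common modulus of continuity, and a common upper bound $C(1+|t|)^{-\alpha}$ with $\alpha>1$. The estimator is {\bf uniformly consistent} if, for every regular $\F$ and every $\delta>0$,
\[
\sup_{q\in\F}\ \Prob_q\bigl(|H_m-H(q)|>\delta\bigr)\xrightarrow{m\to\infty}0,
\]
where $\Prob_q$ refers to $m$ independent draws from $q$.
\end{definition}

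Restricted to one-element families, this is exactly pointwise consistency.

\section{Technical overview of results}

To decide correctly we need only that the wrong score stays high and the right score becomes low. Lemma~\ref{lem:gap} gives the first, with no reference to the quality of $g_n$. The second is an upper bound on $H(\eta_{Y,f_n})$, which comes from Fatou's lemma (Lemma~\ref{lem:fatou}). It remains to check that the residuals are admissible inputs for the entropy estimator (Lemma~\ref{lem:regular}).

The estimator enters only through its total error
\[
\Delta=\sum_{Z}\bigl|\hat H(Z)-H(Z)\bigr|,\qquad Z\in\{X,\ Y,\ \eta_{Y,f_n},\ \eta_{X,g_n}\}.
\]
Here the entropy of a residual is taken with the fitted function held fixed. The claim $\Delta\xrightarrow{P}0$ is the step that KSJS draw from Assumption~\ref{ass:cons}(c).

Section~\ref{sec:main} completes the proof. Section~\ref{sec:estimator}, which the proof does not use, explains why the two readings of (c) must be distinguished.

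\section{Analysis}
\subsection{Consistency for Decoupled-estimation}\label{sec:main}

The remaining hypotheses are Assumptions~2 and~3 of KSJS. We need the latter only in probability.

\begin{assumption}[Tail]\label{ass:tail}
The function $f$ and the variable $X$ are bounded. The densities $p_X,p_\eta$ exist, and $f,p_X,p_\eta$ have bounded derivatives on $\mathbb{R}$. The noise has finite variance, and $p_\eta(t)=O(|t|^{-\alpha})$ at infinity for some $\alpha>1$.
\end{assumption}

\begin{assumption}[Bounded fits]\label{ass:bounded}
The quantities $B_n=\max\{\norm{f_n}_\infty,\norm{g_n}_\infty\}$ are finite and bounded in probability.
\end{assumption}

\begin{theorem}[Consistency for decoupled-estimation]\label{thm:main}
Let $X\xrightarrow{f,\eta}Y$, and let Assumptions~\ref{ass:cons}(a), \ref{ass:tail} and~\ref{ass:bounded} hold. The procedure outputs $X\to Y$ with probability tending to $1$ as $n\to\infty$ in each of the following cases:
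\begin{itemize}
\item[\rm(i)] $m=n$ and $H_m$ is uniformly consistent;
\item[\rm(ii)] $H_m$ is pointwise consistent and $m\ge m_0(n)$, for a suitable sequence $m_0$ depending on $P_{X,Y}$ and the procedures;
\item[\rm(iii)] more generally, whenever $\Delta\xrightarrow{P}0$.
\end{itemize}
\end{theorem}

Both lemmas below are stated under Assumption~\ref{ass:tail}. The first is the routine check corresponding to Lemma~2 of KSJS.

\begin{lemma}[Residuals are regular]\label{lem:regular}
The density $p_{X,Y}$ is bounded. For each $M$, the densities of $\eta_{Y,u}$ and $\eta_{X,u}$ with $\norm{u}_\infty\le M$ form a regular family $\F_M$.
\end{lemma}

\begin{proof}
The weight $w(t)=(1+|t|)^{-\alpha}$ is integrable and satisfies $w(t+s)\le(1+|s|)^\alpha w(t)$. As $X$ and $f$ are bounded,
\[
p_{X,Y}(x,y)=p_X(x)\,p_\eta(y-f(x))\le C\,w(x)w(y).
\]
Being a product of bounded Lipschitz functions, $p_{X,Y}$ is $L$-Lipschitz for some $L$. Both properties are symmetric in $x$ and $y$, and both variables have finite variance, so it suffices to treat $\eta_{Y,u}$.

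Its second moment is at most $2\E Y^2+2M^2$. Its density is $q(t)=\int p_{X,Y}(x,t+u(x))\,dx$, where the integrand is at most $C'w(x)w(t)$ with $C'=C(1+M)^\alpha$. Hence
\[
q(t)\le C'w(t)\int w,\qquad |q(t)-q(s)|\le\int\min\{L|t-s|,\ C'w(x)\}\,dx .
\]
The last integral does not involve $u$, and tends to $0$ with $|t-s|$ by dominated convergence.
\end{proof}

It follows that $H(X,Y)$ and the entropies of all these residuals are finite. This includes $H(X)$ and $H(Y)$ (take $u=0$) and $H(\eta)$ (take $u=f$). So Lemma~\ref{lem:gap} applies.

The next lemma is a direct form of the familiar lower semicontinuity of divergence from a Gaussian. Semicontinuity of divergence was used for vanishing additive perturbations by \citet{lz}.

\begin{lemma}[A good causal fit has low entropy]\label{lem:fatou}
If $u_j$ are bounded functions with $\norm{u_j-f}_{2,P_X}\to0$, then $\limsup_jH(\eta_{Y,u_j})\le H(\eta)$.
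\end{lemma}

\begin{proof}
Since $\eta$ is independent of $X$, the residual $Z_j=\eta_{Y,u_j}$ has density $q_j(t)=\E\,p_\eta(t+u_j(X)-f(X))$. This tends to $p_\eta(t)$ because $p_\eta$ is Lipschitz. The inequality $a\ln a\ge-1$, with $a=q_j(t)e^{t^2}$, reads
\[
q_j(t)\ln q_j(t)+t^2q_j(t)\ \ge\ -e^{-t^2}.
\]
The right side is integrable, so Fatou's lemma applies to the left side:
\[
\liminf_j\,\bigl(\E Z_j^2-H(Z_j)\bigr)\ \ge\ \E\eta^2-H(\eta).
\]
Finally, $\E Z_j^2\to\E\eta^2$ because $Z_j\to\eta$ in $L_2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Take $\gamma$ from Lemma~\ref{lem:gap}. By Lemma~\ref{lem:fatou} there is $\epsilon>0$ such that $H(\eta_{Y,f_n})\le H(\eta)+\gamma/3$ whenever $\norm{f_n-f}_{2,P_X}\le\epsilon$. On that event, Lemma~\ref{lem:gap} with $v=g_n$ gives $D\ge2\gamma/3-\Delta$. So, once $|\tau_n|<\gamma/3$,
\begin{equation}\label{eq:bound}
\Prob(\text{output is not }X\to Y)\ \le\ \Prob\bigl(\norm{f_n-f}_{2,P_X}>\epsilon\bigr)+\Prob(\Delta>\gamma/3).
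\end{equation}
This proves (iii).

It remains to see that $\Delta\xrightarrow{P}0$ in cases (i) and (ii). The errors for $X$ and $Y$ tend to $0$ in probability, since their densities are fixed members of $\F_0$. For either residual, condition on the first part of the sample. The estimator then receives $m$ independent draws from a member of $\F_{B_n}$.

In case (i), its error therefore exceeds $\delta$ with probability at most
\[
\Prob(B_n>M)+\sup_{q\in\F_M}\Prob_q\bigl(|H_n-H(q)|>\delta\bigr).
\]
Let $n\to\infty$ and then $M\to\infty$.

In case (ii), fix $n$. The conditional probability of an error above $1/n$ tends to $0$ as $m\to\infty$, and hence so does its expectation. Choose $m_0(n)$ beyond which this expectation is at most $1/n$ for both residuals. \qed

\subsection{The Requirement on the Entropy Estimator}\label{sec:estimator}

With equal halves, pointwise consistency cannot replace uniform consistency. This is so for every distribution covered by the theorem.

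\begin{proposition}\label{prop:counter}
Let $X\xrightarrow{f,\eta}Y$ and $m=n$. Suppose Assumptions~\ref{ass:cons}--\ref{ass:bounded} hold, with (c) read pointwise. There are constants $a_n\to0$ and an estimator $H'_n$ such that $f_n-a_n$, $g_n+a_n$ and $H'_n$ satisfy the same assumptions, yet lead to the output $Y\to X$ with probability tending to $1$.
\end{proposition}

On the other hand, the usual kernel plug-in estimator is uniformly consistent under the usual bandwidth conditions.

\begin{proposition}\label{prop:kernel}
Let $K$ be a bounded probability density vanishing outside $[-1,1]$. Let $\sigma=\sigma_m\to0$ with $m\sigma\to\infty$, and put
\[
\hat q(t)=\frac1{m\sigma}\sum_{i=1}^mK\Bigl(\frac{Z_i-t}{\sigma}\Bigr).
\]
Then $H_m(Z_1,\dots,Z_m)=H(\hat q)$ is uniformly consistent.
\end{proposition}

Both propositions are proved in the appendix.

\section{Final Remarks}

KSJS point to the possible irregularity of $g$, which could make its estimation arbitrarily slow, as an obstacle to finite-sample guarantees. The bound \eqref{eq:bound} contains no term for the error of $g_n$, so this particular obstacle disappears. The constants $\gamma$ and $\epsilon$ depend only on $P_{X,Y}$, but we have not made them explicit.

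Neither Lemma~\ref{lem:gap} nor the proof of Lemma~\ref{lem:fatou} uses the tail exponent $\alpha$. It is needed only to make the residuals admissible for the entropy estimator.

We have not treated the second theorem of KSJS, on coupled-estimation with kernel methods. The derivation of \eqref{eq:bound} does not use sample splitting, but controlling $\Delta$ without splitting takes a separate argument.

\appendix
\section{Omitted Proofs: Section~\ref{sec:estimator}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $a_n>0$ tend to $0$ so slowly that $a_n\sqrt n\to\infty$ and both regression errors in Assumption~\ref{ass:cons} are $o_P(a_n)$. The shifted regressors are still consistent and bounded in probability. For constants $b_n$ to be chosen, put
\[
H'_n(z_1,\dots,z_n)=H_n(z_1,\dots,z_n)+b_n\mathbf 1\{a_n/2\le\bar z\le2a_n\},
\]
where $\bar z$ is the sample mean.

For a fixed $Z$ of finite variance, the indicator vanishes with probability tending to $1$. This follows from Chebyshev's inequality if $\E Z=0$, and from the law of large numbers otherwise. Thus $H'_n$ is pointwise consistent for every choice of $b_n$.

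Given the first half of the sample, the residuals $Y-f_n(X)+a_n$ and $X-g_n(Y)-a_n$ have means $a_n+o_P(a_n)$ and $-a_n+o_P(a_n)$, and variances $O_P(1)$. Since $n^{-1/2}=o(a_n)$, their sample means have the same expansions. So, with probability tending to $1$, the term $b_n$ is added to the estimate for the causal residual and to none of the other three.

On that event the statistic equals $D-b_n$, where $D$ is computed from the shifted regressors and the original estimator. Choose $b_n$ with $\Prob(D+|\tau_n|\ge b_n)\le1/n$. The statistic is then below $-|\tau_n|$ with probability tending to $1$.
\end{proof}

Distributions to which the proposition applies do exist. Take a smooth compactly supported $p_X$, $f=\arctan$, and standard Gaussian noise, so that Assumption~\ref{ass:tail} holds. The density of $X$ given $Y=y$ is proportional to $p_X(x)e^{yf(x)-f(x)^2/2}$, and concentrates at the right end of the support as $y\to\infty$. Its variance is therefore positive and tends to $0$. A nonconstant conditional variance implies Definition~\ref{def:cam}(ii).

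\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $\F$ be regular, with modulus of continuity $\omega$ and upper bound $Cw$, where $w(t)=(1+|t|)^{-\alpha}$. Fix $\theta\in(1/\alpha,1)$. Below, $c$ denotes constants depending only on $\F$, $K$ and $\theta$.

Take $q\in\F$ and $\sigma\le1$. Then $\E\hat q(t)=\int K(s)q(t+\sigma s)\,ds\le cw(t)$. The absolute bias of $\hat q(t)$ is at most $\min\{\omega(\sigma),cw(t)\}$, and its variance is at most $cw(t)/(m\sigma)$. Writing $d(t)=|\hat q(t)-q(t)|$ and $r_m=\omega(\sigma)+1/(m\sigma)$, we obtain
\[
\E\,d(t)^2\le c\,r_mw(t),\qquad \E\,d(t)\le c\min\{w(t),\sqrt{r_m}\}.
\]
The function $a\ln a$ is $\theta$-H\"older on bounded intervals and is at most $a^2$ for $a\ge1$. Hence
\[
|a\ln a-b\ln b|\le c\bigl(|a-b|^\theta+|a-b|^2\bigr)\qquad(a\ge0,\ 0\le b\le C).
\]
Apply this with $a=\hat q(t)$ and $b=q(t)$. By Jensen's inequality,
\[
\E\,|H(\hat q)-H(q)|\le c\int\min\{w(t),\sqrt{r_m}\}^\theta\,dt+c\,r_m .
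\]
The right side does not depend on $q$. It tends to $0$ because $r_m\to0$ and $w^\theta$ is integrable. Markov's inequality finishes the proof.
\end{proof}

\end{document}
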